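\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz,sectsty}
\usepackage[bookmarks]{hyperref}
\allsectionsfont{\centering}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\begin{document}
\title{Limit shapes of structure functions for automatic complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a binary word $x$ of length $n$, let $2^{h_x(q)}$ be the least number of words of length $n$ accepted by a nondeterministic automaton that accepts $x$ and has at most $q$ states. We determine all limit shapes of the curves $\alpha\mapsto h_x(n^\alpha)/n$, $0<\alpha<1$, with convergence at continuity points. They are exactly the nonincreasing functions $f:(0,1)\to[0,1]$ such that $(b-a)f(b)\le(1-b)f(a)$ whenever $a<b$. The answer is the same if accepting paths are counted in place of words. This is the analogue for finite automata of the Vereshchagin--Vit\'anyi theorem on the shapes of Kolmogorov's structure function.
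\end{abstract}

\section{Introduction}

Automatic complexity, due to Shallit and Wang \cite{SW}, measures a word by the smallest automaton that singles it out among the words of its length. Its nondeterministic version says little about most words of length $n$: it never exceeds $n/2+1$ \cite{HK}, and it is $(1/2-o(1))n$ for almost all of them \cite{Incompr}. Kjos-Hanssen \cite{KH}, using a definition suggested by Vereshchagin, proposed to record the whole tradeoff between the size of an automaton and the number of words it accepts.

Our nondeterministic finite automata (NFAs) have alphabet $\{0,1\}$, one initial state and no $\epsilon$-transitions. Paths may repeat states and transitions. Logarithms are to base $2$.

\begin{df}[\cite{KH,Few}]
Let $x\in\{0,1\}^n$ and $q\ge1$. The \emph{automatic structure function} of $x$ is
\[
h_x(q)=\min\bigl\{\log\abs{L(M)\cap\{0,1\}^n}: M\text{ has at most $q$ states and }x\in L(M)\bigr\}.
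\]
The function $h^\pi_x$ is defined in the same way, with the number of accepting paths of length $n$ in place of the number of accepted words.
\end{df}

The cited papers round these values up to integers, which will not matter. Both functions are nonincreasing, and $0\le h_x\le h_x^\pi\le n$.

The main theorem of \cite{KH} bounds the envelope
\[
\tilde h(p)=\limsup_{n\to\infty}\max_{\abs x=n}\frac{h_x(pn)}n
\]
from above by an explicit function that is positive for $p<1/2$. In \cite{Few} the structure functions are used to select models for short words, and it is shown that $h_x$ and $h_x^\pi$ can differ.

A structure function is meant to describe an individual word, so the basic question is which curves can occur. We answer it for $q=n^\alpha$, $0<\alpha<1$, up to an error $o(n)$. The whole descent to $o(n)$ is completed on this scale; in particular $\tilde h(p)=0$ for every $p>0$. Apart from monotonicity there is exactly one law,
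\[
h_x(n^b)\le\frac{1-b}{b-a}\,h_x(n^a)+o(n)\qquad(0<a<b<1).
\]
Every word obeys it, and every nonincreasing curve with values in $[0,1]$ that obeys it is approached by a sequence of words (Theorem \ref{main}).

\paragraph{Earlier work on shapes.}
Kolmogorov's structure function measures a finite set containing $x$ by its Kolmogorov complexity. Vereshchagin and Vit\'anyi \cite{VV} showed that, to logarithmic precision, it can follow any curve that starts at height at most $n$ and descends to $0$ with slope at most $-1$. They later extended this to restricted families of sets with a covering property \cite{VV2}; see \cite{VS} for a survey. In those results a model is still measured by its Kolmogorov complexity, so they do not apply when states are counted.

\section{Basic properties}

Throughout, $n$ is large and
\[
t=\log n,\qquad \lambda=\lceil\sqrt t\,\rceil,\qquad \Lambda=\lceil t^2\rceil .
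\]
A \emph{phrase} is a word whose length is between $\lambda$ and $\Lambda$. Subpaths of a path are \emph{non-overlapping} if their time intervals have disjoint interiors. Shannon entropy is denoted by $H$.

Only words of length exactly $n$ are counted, and this causes difficulty in both halves of our proof. The following device goes back to \cite{SW}.

\begin{exa}\label{clock}
The language $(\{0,1\}^p)^*(0^{p+1})^*$ is accepted with $2p+1$ states. Let $1\le k\le p$ and $n=kp+(p-k)(p+1)$. This is the only way to write $n$ as a nonnegative integer combination of $p$ and $p+1$, so just $2^{kp}$ words of length $n$ are accepted. Thus about $2\sqrt n$ states suffice to ration the use of a cycle that reads arbitrary letters.
\end{exa}

The growth rate of a language can therefore be a poor guide to its size at length $n$. The next lemma replaces the Shannon--Parry measure \cite{Parry} at a fixed length. For a single path it is a relative of Ziv's inequality \cite{PWZ}. The point is that one cost function, independent of time, serves all accepting paths. The proof switches pieces of two paths where they meet, as in \cite{KM}, but the paths may reach the meeting state at different times.

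\begin{lem}\label{cost}
Fix $a<1$. Suppose that $M$ has at most $q=n^a$ states and accepts exactly $2^m\ge1$ words of length $n$. Then there are costs $c(u,w)\in[0,\Lambda+2]$, for states $u$ and phrases $w$, with the following properties.
\begin{enumerate}
\item[(i)] $\sum_w2^{-c(u,w)}\le1$ for every $u$.
\item[(ii)] If an accepting path of length $n$ has non-overlapping subpaths that start at states $u_1,u_2,\dots$ and read phrases $w_1,w_2,\dots$, then $\sum_ic(u_i,w_i)\le m+o(n)$.
\end{enumerate}
The term $o(n)$ depends only on $a$ and $n$.
\end{lem}

\begin{proof}
Let $W$ consist of the phrases and a symbol $*$, so that $\abs W\le2^{\Lambda+1}$. A \emph{step} is a triple $(u,w,v)$ of one of two kinds. Either $w$ is a phrase read by a path from $u$ to $v$, and the step has duration $\abs w$; or $w=*$, there is a transition from $u$ to $v$, and the duration is $1$. An \emph{itinerary} is a sequence of consecutive steps of total duration $n$ from the initial state to an accepting state. Let $\nu_\tau(u,w)$ be the number of steps of the form $(u,w,\cdot)$ in the itinerary $\tau$.

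Let $Q(w\mid u)$ range over strictly positive probability kernels from states to $W$. Let $\mu$ range over the convex hull of the vectors $\nu_\tau$, and write $\mu(u)=\sum_w\mu(u,w)$ and $\mu(w\mid u)=\mu(u,w)/\mu(u)$. The function $-\sum\mu(u,w)\log Q(w\mid u)$ is continuous, convex in $Q$ and linear in $\mu$, and $\mu$ ranges over a compact convex set. The minimax theorem \cite{Sion} gives
\[
\inf_Q\max_\tau\sum_{u,w}\nu_\tau(u,w)\log\frac1{Q(w\mid u)}=\max_\mu\Phi(\mu),
\qquad
\Phi(\mu)=\sum_u\mu(u)H(\mu(\cdot\mid u)).
\]
It suffices to show that $\Phi(\mu)\le m+o(n)$. Indeed, we can then average a nearly optimal $Q$ with the uniform kernel and let $c$ be minus the logarithm of the result. The averaging adds at most $1$ for each of at most $n/\lambda$ phrases.

Fix $\mu$, and let $\mathbb P$ be the distribution on itineraries of largest entropy subject to $\mathbb E\nu_\tau=\mu$. By subadditivity and strict concavity of entropy, $\mathbb P\times\mathbb P$ is the unique distribution on pairs of largest entropy subject to $\mathbb E(\nu_\tau+\nu_{\tau'})=2\mu$. It is thus invariant under all permutations of pairs that preserve $\nu_\tau+\nu_{\tau'}$. That is,
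\begin{equation}\label{swap}
\nu_\tau+\nu_{\tau'}=\nu_\sigma+\nu_{\sigma'}\quad\Longrightarrow\quad
\mathbb P(\tau)\mathbb P(\tau')=\mathbb P(\sigma)\mathbb P(\sigma').
\end{equation}

Let $p_s(u,w)$ be the probability that a step $(u,w,\cdot)$ begins at time $s$. Define $p_s(u)$ and $p_s(w\mid u)$ as for $\mu$, and note that $\sum_sp_s=\mu$. Let $Y_s\in W$ be the label of the step beginning at time $s$, with a dummy value if there is none. The sequence $Y=(Y_s)$ is determined by an accepted word and the endpoints of at most $n/\lambda$ phrases, so $H(Y)\le m+o(n)$. By \eqref{swap}, past and future are independent given that a step begins in state $u$ at time $s$. Conditioning $Y_s$ on all the steps begun before time $s$, we obtain
\begin{equation}\label{inhom}
m+o(n)\ge H(Y)\ge\sum_{s,u}p_s(u)H(p_s(\cdot\mid u)).
\end{equation}

We now remove the dependence on $s$. A \emph{meeting} of $(\tau,\tau')$ is a pair of times $(s,s')$ at which $\tau$ and $\tau'$, respectively, begin steps in the same state. It is \emph{final} if no $(s+d,s'+d)$ with $d>0$ is a meeting. Each pair of itineraries has at most $2n$ final meetings, since there is at most one for each value of $s-s'$.

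Fix $(s,s')$. If it is a meeting that is not final, take the least $d$ as above, and exchange the part of $\tau$ on $[s,s+d]$ with the part of $\tau'$ on $[s',s'+d]$. Both results have duration $n$. This operation is an involution, it preserves probability by \eqref{swap}, and it exchanges the labels of the steps beginning at $s$ and $s'$. Hence only final meetings contribute to the differences in the following sum, and
\[
\sum_{u,s,s',w}\abs{p_s(u,w)p_{s'}(u)-p_s(u)p_{s'}(u,w)}\le4n .
\]
Put $\delta_{s,u}=\|p_s(\cdot\mid u)-\mu(\cdot\mid u)\|_1$ and $D(u)=\sum_sp_s(u)\delta_{s,u}$. Moving the sum over $s'$ inside the absolute value gives $\sum_u\mu(u)D(u)\le4n$. Since $D(u)\le2\mu(u)$, we have $\sum_uD(u)^2\le8n$, and so $\sum_uD(u)\le\sqrt{8nq}$.

Two distributions on $W$ at $\ell^1$ distance $\delta\le1/2$ have entropies differing by at most $\delta\log(\abs W/\delta)$ \cite[Theorem 17.3.3]{CT}. The difference is thus $O(\Lambda\sqrt\delta)$ for every $\delta$. By Cauchy--Schwarz, $\Phi(\mu)$ exceeds the right side of \eqref{inhom} by at most
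\[
O(\Lambda)\sum_{s,u}p_s(u)\sqrt{\delta_{s,u}}\le O(\Lambda)\Bigl(n\sum_uD(u)\Bigr)^{1/2}=O\bigl(\Lambda n(q/n)^{1/4}\bigr)=o(n).\qedhere
\]
\end{proof}

Next we give a condition under which an automaton cannot ration its cycles.

\begin{df}
A \emph{detour} for a path is a nonempty subpath together with a replacement path, possibly empty, that has the same endpoints and a different length. Its \emph{size} is the absolute difference of the lengths. Detours are non-overlapping if the subpaths they replace are.
\end{df}

\begin{lem}\label{flex}
Fix $\eta>0$. Suppose that an accepting path of length $n$, in an NFA with at most $q$ states, has at least $Z=qn^\eta$ non-overlapping detours of total size at most $2n$. Let $v$ be a state on the path and let $p\le qn^{\eta/2}$ be a positive integer. Then some accepting path through $v$ has a length that is $O(n^{1-\eta/2})$ and congruent to $n$ modulo $p$.
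\end{lem}

\begin{proof}
Mark one visit to $v$. At least $Z/2$ detours have size at most $4n/Z$. Form $\lfloor Z/2p\rfloor$ consecutive groups of $p$ of them. Some group lies in a subpath $\sigma$ of length $O(pn/Z)$ whose interior avoids the marked visit.

Let $d_1,\dots,d_p$ be the changes of length that this group offers, and let $\Sigma_k\subseteq\mathbb Z/p\mathbb Z$ be the set of subset sums of $d_1,\dots,d_k$. These sets cannot grow $p$ times, so $\Sigma_{k-1}=\Sigma_k$ for some $k\le p$. Then $\Sigma_k$ is closed under addition of $d_k$, and contains every multiple of $d=\abs{d_k}$.

The marked visit and $\sigma$ divide the rest of the path into at most three parts. Shorten each to length less than $qd$ by repeatedly deleting the portion between two visits to one state at times congruent modulo $d$. The total length changes by a multiple of $d$, which we cancel modulo $p$ by taking detours in $\sigma$. The resulting length is $O(qd+pn/Z)=O(n^{1-\eta/2})$.
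\end{proof}

\section{Shapes of the structure function}

\begin{df}
A nonincreasing function $f:(0,1)\to[0,1]$ is a \emph{limit shape} of $h$ if there are words $x_k$ of lengths $n_k\to\infty$ such that $h_{x_k}(n_k^\alpha)/n_k\to f(\alpha)$ at every continuity point $\alpha$ of $f$. Limit shapes of $h^\pi$ are defined likewise.
\end{df}

By Helly's selection theorem, every sequence of words with lengths tending to infinity has a subsequence with a limit shape.

\begin{thm}[Main Theorem]\label{main}
For a nonincreasing function $f:(0,1)\to[0,1]$, the following are equivalent.
\begin{enumerate}
\item[(a)] $f$ is a limit shape of $h$.
\item[(b)] $f$ is a limit shape of $h^\pi$.
\item[(c)] For all $0<a<b<1$,
\begin{equation}\label{law}
(b-a)f(b)\le(1-b)f(a).
\end{equation}
\end{enumerate}
If they hold, then a single sequence of binary words, one of each length, witnesses both (a) and (b).
\end{thm}

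Inequality \eqref{law} is an exchange rate. An automaton with $n^b$ states can imitate one with $n^a$ states while storing the next $(b-a)\log n$ bits of its choices. Each refill of the store costs $(1-b)\log n$ bits, because one state must serve about $n^{1-b}$ positions of $x$. The theorem says that no other use of additional states is guaranteed to help.

\begin{cor}\label{cor}
\begin{enumerate}
\item[(i)] Every nonincreasing function from $(0,1/2)$ to $[0,1]$, extended by $0$, is a limit shape.
\item[(ii)] For $0<\theta<1$, the function equal to $1$ before $\theta$ and to $0$ from $\theta$ on is a limit shape if and only if $\theta\le1/2$.
\item[(iii)] The largest limit shape is $\min\{1,(1-\alpha)/\alpha\}$. In particular $\tilde h(p)=0$ for all $p>0$.
\end{enumerate}
\end{cor}

\begin{proof}
For $b\le1/2$, \eqref{law} follows from monotonicity. Letting $a\to0$ in \eqref{law} gives $f(b)\le(1-b)/b$. This proves (i), (ii) and the upper bound in (iii). The function in (iii) satisfies \eqref{law} because $(b-a)/b\le1-a\le\min\{1,(1-a)/a\}$. It tends to $0$ as $\alpha\to1$, and $pn\ge n^\alpha$ for large $n$, so Helly's theorem gives the last claim.
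\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=7,yscale=3.2]
\draw[->] (0,0)--(1.07,0) node[right] {$\alpha$};
\draw[->] (0,0)--(0,1.12) node[above] {$f(\alpha)$};
\draw[dashed] (0,1)--(0.5,1);
\draw[dashed,domain=0.5:1,samples=40] plot (\x,{(1-\x)/\x});
\draw[thick] (0,0.9)--(0.2,0.9)--(0.2,0.7)--(0.35,0.5)--(0.5,0.5);
\draw[thick,domain=0.5:0.75,samples=30] plot (\x,{0.5*(1-\x)/\x});
\draw[thick] (0.75,0.1667)--(0.75,0)--(1,0);
\node[below] at (0.5,0) {$1/2$};
\node[below] at (1,0) {$1$};
\node[left] at (0,1) {$1$};
\end{tikzpicture}
\caption{The largest limit shape (dashed), and a limit shape with plateaus and jumps.}
\end{figure}

\section{Proof of Theorem \ref{main}}

\subsection{Every word obeys the inequality}

\begin{thm}\label{nec}
Fix $0<a<b<1$. Uniformly for $x\in\{0,1\}^n$,
\[
h^\pi_x(n^b)\le\frac{1-b}{b-a}\,h_x(n^a)+o(n).
\]
\end{thm}

\begin{proof}
Let $q=n^a$, let $M$ witness $m=h_x(q)$, and take $c$ from Lemma \ref{cost}. Put $A=n^{b-a}/t^3$ and $D=\lceil n/(qA)\rceil=n^{1-b+o(1)}$.

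Cut an accepting path for $x$ into pieces from left to right, in the manner of a Tunstall code \cite{Tunstall}. A piece that starts in state $u$ reads the shortest phrase $w$ such that $c(u,w)>\log A$ or $\abs w=\Lambda$. Stop when the remaining suffix $z$ has fewer than $\Lambda$ letters.

Call $(u,w)$ the \emph{type} of the piece. Either $\abs w=\lambda$, or deleting the last letter of $w$ leaves a phrase of cost at most $\log A$. By Lemma \ref{cost}(i), there are at most $q(2^\lambda+2A)\le3qA$ types. Divide the pieces of each type into as few groups of size at most $D$ as possible. This gives at most $3qA+n/D\le4qA$ groups.

We build an NFA $M'$. A group of type $(u,w)$ gets a chain of $\abs w$ states reading $w$. For each piece in the group, the last letter of $w$ may lead to the start of the chain for the group of the next piece. The last piece is instead followed by a separate chain that reads $z$ and ends in the only accepting state. The initial state is the start of the chain for the first piece. Then $M'$ accepts $x$ and has at most $(4qA+1)\Lambda\le n^b$ states.

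Suppose an accepting path of length $n$ in $M'$ passes through chains of types $(u_1,w_1),\dots,(u_k,w_k)$. Then $M$ has an accepting path of length $n$ with consecutive subpaths of these types. Each has cost greater than $\log A$ or length $\Lambda$, so Lemma \ref{cost}(ii) gives
\[
k\le k_0:=\frac{m+o(n)}{\log A}+\frac n\Lambda .
\]
The path in $M'$ is determined by $k$ choices, each among at most $D$ options. Thus there are at most $(k_0+1)D^{k_0}$ such paths. The logarithm of this number is $\frac{1-b}{b-a}m+o(n)$.
\end{proof}

Since $h_x\le h_x^\pi$, each of (a) and (b) implies \eqref{law} at continuity points. Approaching $a$ from above and $b$ from below through such points gives (c).

\subsection{Records}

For the converse we first construct material on which automata with $n^b$ states cannot do better than a prescribed rate $r$.

Given a fixed finite list of nonnegative densities $d_i$ with sum at most $1$, there are disjoint sets of positions, called \emph{tracks}, such that every interval $I$ has $d_i\abs I+O(1)$ positions on track $i$. For the first track take $\{s:\lfloor d_1(s+1)\rfloor>\lfloor d_1s\rfloor\}$; then renumber the other positions and repeat with rescaled densities. To \emph{display} a string on a track is to write it there cyclically. Positions on no track hold $0$.

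Fix $b\in(0,1)$ and $r\in(0,1]$ with $rb\le1-b$, and a large integer $K$. Put
\[
\gamma=\frac1K,\quad \kappa=\max\{0,2b-1\},\quad \ell=\frac{(1-b)t}r,\quad y=\Bigl\lceil\frac\ell K\Bigr\rceil,\quad R=K^2y .
\]
Take a \emph{data track} of density $r$ and a \emph{key track} of density $r\kappa/(1-b)$. The densities have sum at most $1$. A \emph{record} is a word of length $R$ that has arbitrary bits on the data track and displays an arbitrary \emph{key} of $\lceil\kappa t\rceil$ bits on the key track. We divide it into \emph{cells} $X_1,\dots,X_{K^2}$ of length $y$. The restriction of a uniformly random record to an interval $I$ of positions is uniform on a set $\Omega_I$, where
\begin{equation}\label{omega}
\log\abs{\Omega_I}=r\abs I+\kappa t\min\{1,\abs I/\ell\}+O(1).
\end{equation}

Suppose that each record in a list $\mathcal C$ is assigned a path that reads it, all in one NFA. Write $U_0,\dots,U_{K^2}$ for the states of such a path at the cell boundaries. The \emph{graph of $\mathcal C$} has layers $0,\dots,K^2$, each a copy of the state set. For each record and each $i$ it has an edge labeled $X_i$ from $U_{i-1}$ in layer $i-1$ to $U_i$ in layer $i$.

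In the next lemma the constants in $O(\cdot)$ depend only on $b$ and $r$, and $n$ is large in terms of $K$.

\begin{lem}\label{records}
With probability tending to $1$, a list of at most $n$ independent uniformly random records has the following property. Let $\mathcal C$ be any sublist of at least $n^{1-\gamma}$ records, with paths in any NFA having at most $n^b$ states. Let $c_1,\dots,c_{K^2}\ge0$, and write $C(i,j)=c_{i+1}+\dots+c_j$. Suppose that for all $i<j$, the paths in the graph of $\mathcal C$ from any one vertex of layer $i$ to layer $j$ have at most $2^{C(i,j)}$ distinct labels. Then
\[
C(0,K^2)\ge(r-O(\gamma))R .
\]
\end{lem}

\begin{proof}
Call a set of words \emph{simple} if it is the set of labels of the paths crossing a layered graph that has at most $K^2$ layers of edges, at most $n^{1-3\gamma}$ edges in each, and edge labels of length at most $R$. There are at most $2^{n^{1-3\gamma+o(1)}}$ simple sets. A binomial variable of mean $E$ is at least $k$ with probability at most $(eE/k)^k$. By the union bound, with probability tending to $1$ the following hold for every interval $I$ made of whole cells.
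\begin{enumerate}
\item[(R1)] No word is the restriction to $I$ of more than $n^\gamma\max\{1,n/\abs{\Omega_I}\}$ records.
\item[(R2)] A simple set that contains the restrictions to $I$ of at least $n^{1-2\gamma}$ records has at least $n^{-3\gamma}\abs{\Omega_I}$ elements.
\end{enumerate}
Assume these, and consider the following \emph{features} of a record in $\mathcal C$:
\[
E_i=(U_{i-1},X_i,U_i),\qquad F_j=(U_{j-K},X_{j-K+1}\cdots X_j).
\]
A value of a feature is \emph{common} if at least $n^{3\gamma}$ records of $\mathcal C$ have it, and \emph{rare} otherwise. Each feature has at most $n^{1-3\gamma}$ common values. The number of features is bounded, so there is a sublist $\mathcal C'$ of at least $2n^{1-2\gamma}$ records on which each feature is always common or always rare. We call the feature itself common or rare accordingly. Say that $i$ is a \emph{cut} if $E_{i+1}$ is rare.

For each cut $i$ there is a set $D$ of at most $n^{2b-1+O(\gamma)}$ vertices of layer $i$ such that $U_{i+1}$ is an out-neighbor of $D$ for at least half the records of $\mathcal C'$. To see this, build $D$ greedily. The pair $(U_i,U_{i+1})$ takes each value on at most $2^yn^{3\gamma}=n^{O(\gamma)}$ records of $\mathcal C'$. While half of these records remain uncovered, they give $n^{1-O(\gamma)}$ distinct pairs, so some vertex has at least $n^{1-b-O(\gamma)}$ uncovered out-neighbors. Add it to $D$. Layer $i+1$ has at most $n^b$ vertices, so the process stops within the stated number of steps.

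For such $i$ and $D$, and $j\ge i+K$, let $I$ consist of cells $i+2,\dots,j$. Let $T$ be the set of labels of paths from the out-neighbors of $D$ to layer $j$. It contains the restrictions to $I$ of at least $n^{1-2\gamma}$ records. The hypothesis and \eqref{omega} give
\begin{align}
\log\abs T&\le C(i,j)+(2b-1)t+O(\gamma t),\label{Tup}\\
\log\abs{\Omega_I}&\ge ry(j-i)+(2b-1)t-O(\gamma t).\label{Olow}
\end{align}

We claim that for every $j\le K^2$, either
\begin{equation}\label{end}
C(0,j)\ge ryj-O(t),
\end{equation}
or there is an $i\le j-K$ with
\begin{equation}\label{piece}
C(i,j)\ge ry(j-i)-O(\gamma t).
\end{equation}
Note that $ryK=(1-b)t+o(t)$. If $j\le2K$ then \eqref{end} is trivial, so assume $j>2K$.

\emph{Case 1: $F_j$ is rare.} Then it takes at least $n^{1-5\gamma}$ values, and by hypothesis at most $n^b2^{C(j-K,j)}$. This gives \eqref{piece} with $i=j-K$.

\emph{Case 2: there is a cut $i$ with $j-2K\le i\le j-K$.} By (R1), $\abs T\ge n^{-3\gamma}\min\{n,\abs{\Omega_I}\}$. Here $ry(j-i)+(2b-1)t\le t+o(t)$, so \eqref{Olow} also holds with this minimum in place of $\abs{\Omega_I}$. Comparison with \eqref{Tup} gives \eqref{piece}.

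\emph{Case 3: neither of the above.} Suppose there is a cut before $j-2K$, and let $i$ be the last one. Then $E_{i+2},\dots,E_{j-K}$ and $F_j$ are common. Regard their common values as edges, those of $F_j$ leading to a sink, and start from the out-neighbors of $D$. The labels obtained form a simple subset of $T$ that contains the restrictions of at least half the records of $\mathcal C'$. By (R2), $\abs T\ge n^{-3\gamma}\abs{\Omega_I}$, and \eqref{piece} follows from \eqref{Tup} and \eqref{Olow}. If there is no such cut, apply the same argument to cells $1,\dots,j$, starting from all of layer $0$. This gives $n^b2^{C(0,j)}\ge n^{-3\gamma}2^{ryj-O(1)}$, and hence \eqref{end}.

Starting at $j=K^2$, apply \eqref{piece} and replace $j$ by $i$ until \eqref{end} holds. There are at most $K$ steps, so the total error is $O(t)$. This is $O(\gamma R)$ because $R\ge K\ell$.
\end{proof}

\subsection{Construction of the word}

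It remains to prove the following finite version of the converse.

\begin{thm}\label{suff}
Let $f:(0,1)\to[0,1]$ be nonincreasing and satisfy \eqref{law}. Let $S\subset(0,1)$ be finite and let $\eps>0$. For all large $n$ there is an $x\in\{0,1\}^n$ such that for every $b\in S$,
\[
h_x(n^b)\ge(f(b)-\eps)n\qquad\text{and}\qquad h_x^\pi(n^{b+\eps})\le(f(b)+\eps)n .
\]
\end{thm}

The word will contain long batches of records for each level $b$, occupying a negligible part of its length. An automaton with somewhat more than $n^b$ states can count through such a batch. One with $n^b$ states must use cycles, and repeating them produces many words, unless the automaton rations them as in Example \ref{clock}. The rest of $x$ is a counter, written at irregular intervals, that makes rationing just as expensive.

Let $S^+=\{b\in S:f(b)>0\}$. From now on constants may depend on $f$ and $S$. We choose $K$ large in terms of $f$, $S$ and $\eps$, and then let $n\to\infty$. For $0\le a\le1$ define
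\[
g(a)=\max\Bigl(\{0\}\cup\Bigl\{\frac{b-a}{1-b}f(b):b\in S^+\Bigr\}\Bigr).
\]
This function is convex, nonincreasing and piecewise linear, and $g(1)=0$. By \eqref{law}, $g\le f$ on $(0,1)$, so $g(0)\le1$. In particular $f(b)b\le1-b$ for $b\in S^+$. We may therefore use records with parameters $b$, $r=f(b)$ and $K$. Call them records of \emph{level} $b$, and denote their length by $R_b$.

\paragraph{Blocks.}
Let $B=\lceil t^5\rceil$ and $J=\lfloor n/(B+t^4)\rfloor$. For $1\le j\le J$, \emph{block} $j$ is the following word of length $B$. For each maximal interval $[a,a']$ on which $g$ is linear and not constant, it has a track of density $g(a)-g(a')$. This track displays the binary digits of $j$ with indices in $[at,a't)$, index $0$ being least significant. The tracks are the same for all $j$. Blocks have two properties.
\begin{enumerate}
\item[(B1)] For fixed $a$, the digits of index at least $at$ occupy $(g(a)+o(1))B$ positions.
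\item[(B2)] Let $b\in S^+$ and $\theta=(1-b)/f(b)$. Any $\lceil\theta t\rceil$ consecutive positions show digits with at least $bt-O(1)$ distinct indices, and these indices form $O(1)$ intervals.
\end{enumerate}
The first is immediate. For the second, each track contributes at most two intervals, and the number of indices shown is
\[
t\sum_{[a,a']}\min\{a'-a,\ \theta(g(a)-g(a'))\}+O(1).
\]
By convexity, the first term attains the minimum up to some breakpoint $a_0$, and the second attains it afterwards. The sum is therefore $a_0+\theta g(a_0)$, which is at least $b$ by the definition of $g$.

\paragraph{Assembly.}
For $b\in S$, let $P_b$ be the least power of $2$ that is at least $n^bt^3$. \emph{Unit} $j$ consists of three parts, in this order:
\begin{itemize}
\item block $j$;
\item for each $b\in S^+$ with $P_b\mid j$, in increasing order, a \emph{batch} of $P_b$ uniformly random records of level $b$;
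\item a run of $e_j$ zeros, where $e_j$ is uniform on $\{0,\dots,\Lambda\langle j\rangle-1\}$ and $\langle j\rangle$ is the largest power of $2$ dividing $j$.
\end{itemize}
All random choices are independent. The batches and runs have total length $O(Jt^3)$, so units $1,\dots,J$ have total length at most $n$. Concatenate them and append zeros to obtain $x\in\{0,1\}^n$. The blocks occupy $n-o(n)$ positions. Each level in $S^+$ has $n^{1-o(1)}$ records, and at most $n$.

Let $z_j$ be the position at which block $j$ starts.

\begin{lem}\label{offsets}
With probability tending to $1$, the following holds for every $\Delta\ge1$. On any interval of at most $\Delta$ consecutive indices $j\le J-\Delta$, the function $j\mapsto z_{j+\Delta}-z_j$ takes no value more than $\lceil t\rceil$ times.
\end{lem}

\begin{proof}
Let $k=\lceil t\rceil$ and $j_0<\dots<j_k<j_0+\Delta$. The values at these indices are equal only if
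\[
z_{j_i}-z_{j_{i-1}}=z_{j_i+\Delta}-z_{j_{i-1}+\Delta}\qquad(1\le i\le k).
\]
The $2k$ differences here depend on disjoint sets of the variables $e_j$. Among any $d$ consecutive positive integers there is a $j$ with $\langle j\rangle>d/2$. So the equations are independent events, and the $i$th has probability at most $2/(\Lambda(j_i-j_{i-1}))$. Summing over $\Delta$, $j_0$ and the gaps bounds the probability of failure by
\[
n^2\Bigl(\sum_{d\le n}\frac2{\Lambda d}\Bigr)^k=n^2\,O(1/t)^k=o(1).\qedhere
\]
\end{proof}

Fix an outcome for which the conclusion of Lemma \ref{offsets} holds, and that of Lemma \ref{records} holds at every level in $S^+$.

\subsection{The upper bound in Theorem \ref{suff}}

Let $a\in S$. Consider an NFA that stores $j\bmod P_a$, starts with $j=1$, and reads each unit as follows.
\begin{enumerate}
\item It reads $B$ letters, checking the positions that are on no track and those that show digits of index less than $at$.
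\item For each $b\in S^+$ with $b\le a$ and $P_b\mid j$, it reads exactly $P_bR_b$ arbitrary letters.
\item If $P_a\mid j$, then for each $b\in S^+$ with $b>a$ it reads any number of words of length $R_b$. For each of them it guesses the first $\lfloor at\rfloor$ bits of a key, or the whole key if that is shorter. It checks the positions that show these bits and the positions on no track.
\item It reads any number of zeros, and then accepts or increments $j$.
\end{enumerate}
Guesses and changes of stage are merged with adjacent letter transitions. Since the $P_b$ are powers of $2$ that increase with $b$, this NFA is well defined and accepts $x$. Stages 1 and 4 need $O(P_aB)$ states. For each level, stage 2 needs $(P_a/P_b)P_bR_b$ states. Stage 3 needs $O(n^aR_b)$ states for each level, because the counter is then $0$. The total is $n^{a+o(1)}$.

An accepting path of length $n$ has $O(n/t)$ boundaries between stages or between the words of stage 3. There are $2^{o(n)}$ choices for their positions and kinds. Fix these, and count the bits that remain to be chosen.

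Stage 1 uses at most $f(a)+o(1)$ bits per letter, by (B1) and $g\le f$. The path has at most $n/B$ units, so stage 2 reads at most $\sum_bnR_b/B=o(n)$ letters in all. Stage 4 involves no further choice. A word of level $b$ in stage 3 is determined by the guess, the data track and the unchecked part of the key track. Writing $\kappa=\max\{0,2b-1\}$, this amounts to at most
\[
\Bigl(1+\frac{\max\{0,\kappa-a\}}{1-b}\Bigr)f(b)R_b+O(t)
=\max\Bigl\{1,\frac{b-a}{1-b}\Bigr\}f(b)R_b+O(R_b/K)
\]
bits. By monotonicity and \eqref{law}, this is at most $(f(a)+O(1/K))R_b$. Hence $h^\pi_x(n^{a+\eps})\le(f(a)+\eps)n$.

\subsection{The lower bound in Theorem \ref{suff}}

There is nothing to prove if $f(b)=0$. Let $b\in S^+$, $r=f(b)$, $q=n^b$ and $\theta=(1-b)/r$. Suppose for a contradiction that an NFA $M$ with at most $q$ states accepts $x$ and accepts $2^m$ words of length $n$, where $m<(r-\eps)n$. Fix an accepting path for $x$, and take $c$ from Lemma \ref{cost}.

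\begin{lem}\label{many}
This path has at least $qn^{\eps\theta/2}$ non-overlapping detours of total size at most $2n$.
\end{lem}

\begin{proof}
Cut all blocks in the same way into windows of length $\lceil\theta t\rceil$, discarding a remainder. The windows cover $n-o(n)$ positions and have total cost at most $m+o(n)$. So there is a window position whose average cost over the blocks is at most $(1-b-\eps\theta+o(1))t$. Let $w_j$ be the content of this window in block $j$, and let $u_j$ be the state at its start. For uniformly random $j$, Lemma \ref{cost}(i) shows that $H(w_j\mid u_j)$ is at most the average cost. Therefore
\[
H(u_j,w_j)\le(1-\eps\theta+o(1))t .
\]
Two independent samples from a distribution of entropy $H$ agree with probability at least $2^{-H}$. As $J=n^{1-o(1)}$, at least $n^{1+\eps\theta-o(1)}$ pairs $j<j'$ satisfy $(u_j,w_j)=(u_{j'},w_{j'})$.

By (B2), such $j$ and $j'$ can differ only in a fixed set of at most $(1-b)t+O(1)$ digits, forming $O(1)$ intervals. An interval of $s$ digits contributes one of fewer than $2^{s+1}$ values to $j'-j$, so this difference takes $O(n^{1-b})$ values. Thus for some $\Delta\ge1$ there are at least $qn^{\eps\theta-o(1)}$ indices $j$ with $u_j=u_{j+\Delta}$.

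Divide $\{1,\dots,J-\Delta\}$ into consecutive intervals of length $\Delta$, the last possibly shorter. Keep alternate intervals, so as to retain at least half of these indices. In each kept interval that contains any of them, Lemma \ref{offsets} lets us select at least a $1/\lceil t\rceil$ fraction, say $j_1<\dots<j_k$, with distinct values of $z_{j+\Delta}-z_j$.

For $i<k$, the subpath from the start of window $j_i$ to that of window $j_{i+1}$ has the same endpoints as the subpath from window $j_i+\Delta$ to window $j_{i+1}+\Delta$. Their lengths differ, so they form a detour. The subpath from window $j_k$ to window $j_k+\Delta$ is closed, so it forms a detour with the empty path. It ends before the next kept interval begins. All these detours are therefore non-overlapping. Their nonempty replacements are also non-overlapping subpaths of our path, so the total size is at most $2n$.
\end{proof}

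Let $\rho=r-\eps/2$. Form a graph $\Gamma$ on the states visited by our path, with an edge $(u,w,v)$ whenever $M$ can read the phrase $w$ from $u$ to $v$. Give this edge cost $c(u,w)$.

A simple cycle of $\Gamma$ reads some number $p\le q\Lambda$ of letters. By Lemmas \ref{flex} and \ref{many}, there is an accepting path through one of its vertices whose length is $o(n)$ and congruent to $n$ modulo $p$. Inserting $(n-o(n))/p$ copies of the cycle gives an accepting path of length exactly $n$. By Lemma \ref{cost}(ii), the cycle has cost at most $p(m+o(n))/(n-o(n))\le\rho p$.

Let $V(u)$ be the maximum of $\sum_i(c(u_i,w_i)-\rho\abs{w_i})$ over the paths in $\Gamma$ that start at $u$, including the empty path. Cycles contribute nothing positive, so $0\le V(u)\le q(\Lambda+2)$. Every edge $(u,w,v)$ satisfies
\begin{equation}\label{pot}
0\le c(u,w)\le\rho\abs w+V(u)-V(v).
\end{equation}

Our path assigns states $U_0,\dots,U_{K^2}$ to each record of level $b$. With $y$ the cell length and $R=R_b$, give this record the nonnegative integers
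\[
c_i=\lceil\rho y+V(U_{i-1})-V(U_i)\rceil\qquad(1\le i\le K^2).
\]
The terms involving $V$ telescope along a batch, and $q(\Lambda+2)\le P_b$. So the average of $\sum_ic_i$ over the records of level $b$ is at most $\rho R+K^2+1$. By Markov's inequality, at least a fraction $1/(\rho R+K^2+2)$ of them have
\[
\sum_ic_i\le\rho R+K^2+2 .
\]
Only $n^{o(1)}$ vectors $(c_i)$ satisfy this bound. Hence one such vector is shared by a sublist $\mathcal C$ of $n^{1-o(1)}$ records.

Consider a path in the graph of $\mathcal C$ from $u$ in layer $i$ to $v$ in layer $j>i$, with label $w$. Since $y\le\abs w\le R$, the word $w$ is a phrase and $(u,w,v)$ is an edge of $\Gamma$. All records of $\mathcal C$ have the same vector, so \eqref{pot} and telescoping give $c(u,w)\le c_{i+1}+\dots+c_j$. By Lemma \ref{cost}(i), at most $2^{c_{i+1}+\dots+c_j}$ labels occur for a given $u$. Lemma \ref{records} now yields
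\[
(r-\eps/2)R+K^2+2\ge(r-O(1/K))R,
\]
which is false for our choice of $K$ and large $n$. This proves Theorem \ref{suff}.

\medskip
Finally, assume (c). Apply Theorem \ref{suff} with $S=\{1/k,\dots,(k-1)/k\}$ and $\eps=1/k$, letting $k=k(n)$ tend to infinity slowly enough. For fixed $\alpha\in(0,1)$ and large $n$, the resulting word $x_n$ satisfies
\[
f\Bigl(\alpha+\frac1k\Bigr)-\frac1k\le\frac{h_{x_n}(n^\alpha)}n\le\frac{h^\pi_{x_n}(n^\alpha)}n\le f\Bigl(\alpha-\frac2k\Bigr)+\frac1k .
\]
Both bounds tend to $f(\alpha)$ if $f$ is continuous at $\alpha$. So the words $x_n$ witness (a) and (b), and Theorem \ref{main} follows.\qed

\end{document}
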